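# Strong Learning of Lexicalized Grammars from Bags of Words

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This paper shows that, for a large class of probabilistic grammars, the distribution over derivation trees can be learned from sentences whose word order has been thrown away.

Clark (2021a), building on Clark and Fijalkow (2020), gives a strong learner for a formalism weakly equivalent to Tree Adjoining Grammars (TAGs). A strong learner recovers the grammar itself, with its parameters. He notes three shortcomings of his result: the learner must be shown derived trees, its structural conditions are not necessary, and its guarantee is only asymptotic. Clark (2021b) removes the first for some well-nested multiple context-free grammars, again proving consistency under sufficient conditions.

We address all three for lexicalized grammars. Our only structural assumption is a form of anchoring. Words and sentences may be ambiguous, and there is no rank or genericity condition on the parameters. We prove the following.

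1. Polynomially many *bags of words* suffice to recover the categories, productions and parameters of an anchored grammar with the same distribution over bags as the target. Every anchored grammar that its bags identify is therefore strongly learned. The time is polynomial when the number of obligatory categories is bounded.
2. When all categories are optional, as with optional adjunction in a TAG, a combinatorial condition is necessary and sufficient for identifiability.
3. For a class of lexicalized TAGs with cross-serial dependencies, a second pass recovers the word order, which completes a strong learner from strings.

The interest for language acquisition lies in the order of the steps. Clark suggests learning surface constituents first and derivations afterwards, but observes that the assumptions of the two stages conflict. Here the derivations come first. Movement does not change which words a sentence contains, so the first stage needs no assumption about it.

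There are two main limitations. We need an anchor for every subcategorization frame, where Clark needs one only for every nonterminal, so the two classes are incomparable. Also, the bound for the second pass is exponential in the depth at which categories first appear.

## 2 Definitions

We state the model and the results here and give the proofs in the appendix. Throughout, $k\ge1$ is fixed, and constants in $O(\cdot)$ depend only on $k$.

A *grammar* has finite sets $N$ of categories and $\Sigma$ of words, a start category $S$, and productions of two types:

$$A\to w(B_1,\dots,B_j)\quad(w\in\Sigma,\ 0\le j\le k),\qquad\qquad A\to\lambda .$$

The $B_i$ are the *sites* of the production and are unordered. The pair $(A;B_1,\dots,B_j)$ is its *frame*, which is *bare* if $j=0$. A category is *optional* if it has the null production $A\to\lambda$, and *obligatory* otherwise.

Productions have positive probabilities that sum to one for each category. Expanding $S$ and then every site independently gives a random derivation tree. We assume that every category is reachable and that the *size* of the tree, its number of nodes including null ones, has finite expectation.

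The *bag* of a tree is the multiset of its words. Grammars are *equivalent* if they give the same distribution over bags, and *isomorphic* if they differ only in the names of categories. An *$\epsilon$-approximation* to $G$ has the productions of $G$, up to renaming of categories, with each parameter correct to within $\epsilon$.

Any rule for ordering the words of a tree turns such a grammar into a model of strings. This covers lexicalized multiple context-free grammars of any dimension, and arbitrary scrambling.

In a lexicalized TAG (cf. Schabes, 1992), each category has rank 0 (substitution) or rank 2 (adjunction), and $S$ has rank 0. We write the elementary tree of a production as a string, its *template*, which consists of:

- one symbol $\diamond$ for the word;
- one symbol $*$ for the foot, if the category has rank 2;
- a symbol $B$ for each site of rank 0;
- a pair of brackets $[_B\ \ ]_B$ for each site of rank 2.

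The brackets are well nested, and each pair encloses $\diamond$ or $*$. A node of rank 0 yields a string, and a node of rank 2 yields a pair of strings, split at $*$. To compute the yield, replace $\diamond$ by the word, $B$ by the yield of that child, and $[_B$ and $]_B$ by the two components of the yield of that child. Null nodes yield empty strings.

| Word | Frame | Template |
|---|---|---|
| $o$ | $(S;\ )$ | $\diamond$ |
| $s$ | $(S;X)$ | $[_X\ \diamond\ ]_X$ |
| $v_i$ | $(X;X,B_i)$ | $B_i\ [_X\ *\ \diamond\ ]_X$ |
| $a_i$ | $(B_i;\ )$ | $\diamond$ |
| $f$ | $(X;\ )$ | $\diamond\ *$ |
| $g$ | $(X;\ )$ | $*\ \diamond$ |

*Table 1: A TAG with cross-serial dependencies. Here $i\in\{1,2\}$ and all categories are optional.*

The grammar in Table 1 generates $a_1a_2\,s\,v_1v_2$. Its language meets $a_1^*a_2^*sv_1^*v_2^*$ in $\{a_1^ia_2^j\,s\,v_1^pv_2^q\mid i\le p,\ j\le q\}$, so it is not context-free.

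## 3 Structural conditions

**Definition 3.1.** A grammar is *anchored* if every category has a bare frame and every frame has an *anchor*, a word that occurs with no other frame. It is *identifiable* if every anchored grammar equivalent to it is isomorphic to it.

The learner is not told which words are anchors.

**Definition 3.2.** For $K\ge2$, a grammar is *$K$-bounded* if every production has expected frequency at least $1/K$ per tree and the size has second moment at most $K$.

Every grammar is $K$-bounded for some $K$, so this only measures the scale of the problem.

**Theorem 3.1.** *There is an algorithm that, given $K$, $\epsilon,\delta\in(0,\frac12)$ and $K^{O(1)}\epsilon^{-2}\log(1/\delta)$ independent bags from a $K$-bounded anchored grammar $G$, outputs with probability at least $1-\delta$ an $\epsilon$-approximation to an anchored grammar equivalent to $G$. If $G$ is identifiable, the output is an $\epsilon$-approximation to $G$. The running time is polynomial in the size of the sample, times $K^{O(c)}$, where $c$ is the number of obligatory categories.*

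To explain the method we need some notation. Let $T$ be the set of frames. For $\tau\in T$, let $r_A(\tau)$ be its number of sites of category $A$, and let $\ell(\tau)$ be the unit vector of its own category. Add a dummy frame $0$, which occurs once in each tree and has $\ell(0)=0$ and a single site $S$. Put $T_0=T\cup\{0\}$ and $d=r-\ell$. Each category has two linear forms on $\mathbb R^{T_0}$:

$$n_A(m)=\sum_\tau r_A(\tau)m_\tau,\qquad e_A(m)=\sum_\tau d_A(\tau)m_\tau .$$

If $m$ counts the frames in a tree, these count the sites of category $A$ and the sites of category $A$ left empty.

Now weight each occurrence of $\tau$ by a factor $\xi_\tau$, and let $m_\tau$ be its weighted expected frequency. The map $\xi\mapsto m$ is a complicated algebraic function. But when all categories are optional, its inverse is given by

$$\frac{m_\tau}{\xi_\tau}\ \propto\ \prod_A n_A(m)^{r_A(\tau)}\,e_A(m)^{-d_A(\tau)}. \tag{1}$$

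The low-order derivatives of the left side can be estimated from co-occurrence counts, and the factors on the right spell out the grammar. In Table 1, naming frames by their words,

$$\frac{m_{a_1}}{\xi_{a_1}}\propto m_{v_1}-m_{a_1},\qquad
\frac{m_{v_1}}{\xi_{v_1}}\propto\frac{(m_s+m_{v_1}+m_{v_2})\,m_{v_1}}{m_{v_1}-m_{a_1}} .$$

What the factorization leaves open is how the forms $n_A$ are shared out among the categories. A *ray* is the set of positive multiples of a nonzero form.

**Definition 3.3.** A *reassignment* of $G$ is a family $(n'_A)_{A\in N}$ of nonzero forms with nonnegative integer coefficients such that:

- $n'_A\ge e_A$ coefficientwise, for every $A$;
- on every ray, the $n'_A$ lying on it have the same sum as the $n_A$ lying on it.

**Theorem 3.2.** *Let $G$ be anchored, with all categories optional. The isomorphism classes of anchored grammars equivalent to $G$ correspond one to one to the reassignments of $G$. Thus $G$ is identifiable if and only if $(n_A)$ is its only reassignment. In particular, identifiability does not depend on the parameters.*

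There is a simple sufficient test. Say that $B$ *shadows* $A$ if every $\tau\in T_0$ with $d_A(\tau)>0$ has a site $B$. A reassignment can put $n'_A$ on the ray of $n_B$ only if $B$ shadows $A$. Suppose that shadowing has no cycle through two or more categories. Then the $n_A$ lie on distinct rays, so any reassignment permutes them, and the permutation must be the identity. Table 1 passes this test.

For a grammar that is not identifiable, take

$$S\to o\mid s(A,B),\qquad A\to a\mid u(A),\qquad B\to b,$$

with all categories optional. Exchanging $n_A$ and $n_B$ makes $u$ a modifier of $B$. Word order need not help here, since both analyses can produce the order $s\,a\,u\cdots u\,b$.

Finally we return to strings. The *depth* of a category is the least depth at which it occurs in a derivation tree.

**Theorem 3.3.** *Consider a lexicalized TAG whose underlying grammar is anchored, identifiable and $K$-bounded, with $c$ obligatory categories and all categories of depth at most $D$. Suppose that:*

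1. *each category of rank 2 has both of the bare templates $\diamond\,*$ and $*\,\diamond$;*
2. *if a frame has more than one template, then each of its words has only one elementary tree.*

*Then from $K^{O(D+1)}\epsilon^{-2}\log(1/\delta)$ strings one can find, with probability at least $1-\delta$, all the productions and their templates exactly, and their probabilities to within $\epsilon$. The running time is polynomial in the size of the sample, times $K^{O(c)}$.*

## 4 Discussion

The closest results are those of Clark and Fijalkow (2020) and Clark (2021a,b). They compare the distributions of whole contexts, which requires word order and restrictions on ambiguity. We use only moments of word counts, of an order that depends on $k$ alone.

Hsu et al. (2012) use moments of ordered sentences to recover some restricted parsing models, and Parley et al. (2026) study learning from local statistics for context-free grammars of uniform depth. Without probabilities, even very restricted classes of TAGs are unlearnable (Costa Florêncio, 2012). We know of no published strong learner for a mildly context-sensitive class that has a polynomial sample bound.

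Several ingredients are borrowed:

- Finding anchors as the vertices of a simplex comes from topic modelling (Arora et al., 2012), and was applied to syntactic categories by Stratos et al. (2016).
- Yokomori (2003) uses linear equations on word counts in learning very simple grammars.
- The change of variables behind (1) is related to the inversion formulas for the total progeny of a branching process (Good, 1960; Chaumont and Liu, 2016).
- Products of linear forms like (1) are known as Horn uniformizations (Kapranov, 1991). They describe the models with a rational maximum likelihood estimator (Huh, 2014; Duarte et al., 2021), and are unique once proportional forms are merged (Clarke and Cox, 2020).

Our contribution is to recover such a product stably from ambiguous words, and to recover the grammar from the product.

Theorem 3.3 reads word order from shallow sentences, in the spirit of Wexler and Culicover (1980). Their learner is supplied with base structures, whereas ours learns the base grammar first. Our polynomials have high degree, and we make no claim of practicality. We do not know whether the exponential dependence on $c$ or on $D$ can be removed.

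# Appendix

## 5 Probabilistic grammars

Let $G$ be anchored and $K$-bounded. It has at most $K^2$ productions. Let $\mu_\tau$ be the expected frequency of $\tau\in T_0$. The numbers $\mu_\tau$ and $n_A(\mu)$ lie in $[1/K,K]$, as does $e_A(\mu)$ for optional $A$. For obligatory $A$, $e_A(\mu)=0$.

A frame $\tau$ of category $A$ and the null production of $A$ have probabilities

$$p_\tau=\mu_\tau/n_A(\mu),\qquad z_A=e_A(\mu)/n_A(\mu). \tag{2}$$

Write $\bar n_A=n_A/n_A(\mu)$ and, for optional $A$, $\bar e_A=e_A/e_A(\mu)$. We use multi-index notation, as in $y^r=\prod_Ay_A^{r_A}$.

### 5.1 Generating functions

Let $y_A(\xi)$ be the probability generating function of the frame counts in a tree with root $A$. Then

$$y_A=z_A+\sum_{\tau\text{ of category }A}p_\tau\,\xi_\tau\,y^{r(\tau)}. \tag{3}$$

Let $J$ be the Jacobian of the right side with respect to $y$. At $\xi=1$, row $A$ of $(I-J)^{-1}$ is nonnegative and sums to the expected size of a tree with root $A$. This sum is at most $K^2$. Indeed, multiplied by $n_A(\mu)$, it is the expected total size of the subtrees rooted at $A$, which is at most the second moment of the size.

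By the implicit function theorem, $y$ extends analytically to a neighbourhood of $1$. Define

$$\Phi=\xi_0\,y_S,\qquad m_\tau=\xi_\tau\,\partial_\tau\Phi,\qquad h_\tau=\frac{\partial_\tau\Phi}{\mu_\tau}=\frac{m_\tau}{\mu_\tau\xi_\tau}.$$

We call $\xi\mapsto m$ the *mean map*. It sends $1$ to $\mu$. Since $m_0=\Phi$, it determines the distribution of the frame counts.

**Lemma 5.1.** *Near $\xi=1$, for all $\tau\in T_0$ and $A\in N$,*

$$h_\tau=\bar n(m)^{\ell(\tau)}\,y^{d(\tau)},\qquad e_A(m)=z_A\,n_A(m)/y_A. \tag{4}$$

*Proof.* Let $o$ be $\xi_0$ times row $S$ of $(I-J)^{-1}$. Differentiating (3) gives $\partial_\tau\Phi=o_Ap_\tau y^{r(\tau)}$ for $\tau$ of category $A$. Multiplying coordinate $B$ of the identity $o=\xi_0\mathbf 1_S+oJ$ by $y_B$ gives $o_By_B=n_B(m)$.

Hence $\partial_\tau\Phi=p_\tau n_A(m)y^{d(\tau)}$, and the first identity follows from (2). For $\tau=0$ it just says that $h_0=y_S$. Multiplying (3) by $o_A$ gives $e_A(m)=z_Ao_A$, which is the second identity. ∎

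For optional $A$, (4) gives $y_A=\bar n_A/\bar e_A$. If all categories are optional we therefore have

$$h_\tau=\bar n(m)^{r(\tau)}\,\bar e(m)^{-d(\tau)}, \tag{5}$$

which is (1). In that case $\xi_\tau=m_\tau/(\mu_\tau h_\tau)$ is a local inverse of the mean map.

We also need a standard property of relative frequency estimates (cf. Chi and Geman, 1998).

**Lemma 5.2.** *Take any set of frames in which all categories are reachable, and a positive vector $\mu$ with $\mu_0=1$ and $e_A(\mu)\ge0$ for all $A$. Then (2) defines a grammar of finite expected size whose expected frame frequencies are $\mu$.*

*Proof.* The probabilities sum to one for each category. The row vector $n=n(\mu)$ satisfies $n=\mathbf 1_S+nJ$, where $J$ is the mean offspring matrix. Hence $\sum_j\mathbf 1_SJ^j\le n$. By reachability, $J$ has spectral radius below one. So the equation has a unique solution, which is the vector of expected category frequencies. ∎

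### 5.2 Stability

Call an analytic function *tame* if its Taylor coefficients at the base point, up to any fixed order, have magnitude $K^{O(1)}$. Each derivative of $y$ is $(I-J)^{-1}$ applied to a polynomial in lower derivatives, so $y$ and $\Phi$ are tame.

In particular, every fixed moment of the sentence length is $K^{O(1)}$. By Chebyshev's inequality and the median of means, $K^{O(1)}\eta^{-2}\log(1/\delta)$ bags give all moments of the word counts up to a fixed order to within $\eta$, with probability at least $1-\delta$. We condition on this event. We take $\eta=\epsilon K^{-C}$ for a large constant $C$, and the order to be a large constant, both depending on $k$.

We apply a bounded number of rounds of the following operations to tame series truncated at a fixed order:

- sums, products, derivatives and compositions;
- reciprocals of series whose constant term has magnitude at least $K^{-O(1)}$;
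- inversion of maps whose Jacobian has an inverse of norm $K^{O(1)}$.

Each output coefficient is a polynomial of bounded degree, with $K^{O(1)}$ terms, in the input coefficients and these inverses. So errors grow by a factor of $K^{O(1)}$. We say that a quantity is obtained *stably* if its error is $K^{O(1)}\eta$. Integers obtained stably are obtained exactly by rounding.

Finally, the $y_A$ together with the $m_\tau$ for non-bare $\tau\in T_0$ form a coordinate system near $\xi=1$, in which $\xi$ is tame. To see this, note that the forms $n_A$ involve only non-bare frames. So (4) expresses $\xi_\tau=m_\tau/(\mu_\tau h_\tau)$ in these coordinates for non-bare $\tau$. Equation (3) then gives $\xi_\tau$ for the bare frame of each category. We call these the *mixed coordinates*.

## 6 Estimators

The first task is to pass from words to frames. It rests on the fact that distinct frames always have linearly independent statistics. Write $[f]$ for the vector of Taylor coefficients of $f$ at $1$ up to order $2k+2$.

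**Lemma 6.1.** *For all $\gamma\in\mathbb R^T$, $\ \big\|\sum_\tau\gamma_\tau[h_\tau]\big\|_\infty\ge K^{-O(1)}\|\gamma\|_1$.*

*Proof.* Let $f=\sum_\tau\gamma_\tau h_\tau$. Call a number *small* if its magnitude is at most $K^{O(1)}\|[f]\|_\infty$. We must show that every $\gamma_\tau$ is small.

Let $A_\tau$ be the category of $\tau$ and put $\kappa_\tau=\gamma_\tau/n_{A_\tau}(\mu)$. In mixed coordinates, with $y=\exp u$, the Taylor coefficients of $f$ up to order $2k+2$ are small. By (4), for each non-bare $\sigma\in T_0$,

$$\frac{\partial f}{\partial m_\sigma}=\sum_d b(d,\sigma)\exp(d\cdot u),\qquad\text{where}\quad b(d,\sigma)=\sum_{\tau\in T:\ d(\tau)=d}\kappa_\tau\,r_{A_\tau}(\sigma).$$

Differentiating in $u$ shows that $\sum_db(d,\sigma)P(d)$ is small for every monomial $P$ of degree at most $2k+1$.

*Each $b(d,\sigma)$ is small.* List the integers from $-1$ upwards in the order $0,-1,1,2,\dots$. Let $\varphi_j(t)$ be the product of $t-i$ over the $i$ listed before $j$, and put $P_d(t)=\prod_B\varphi_{d_B}(t_B)$.

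Each vector $d$ that occurs has at most one negative entry, equal to $-1$, and its positive entries sum to at most $k$. So $\deg P_d\le2k+1$. The value $P_d(d)$ is a nonzero integer. If $d'\ne d$ and $P_d(d')\ne0$, then no $d'_B$ is listed before $d_B$, so $\deg P_{d'}>\deg P_d$. The claim follows by downward induction on $\deg P_d$, in at most $2k+2$ rounds.

*Each $\kappa_\tau$ is small.* If $d(\tau)$ has a negative entry, it determines $\tau$. By reachability some $\sigma$ has a site $A_\tau$, and then $|\kappa_\tau|\le|b(d(\tau),\sigma)|$.

Now fix $d\ge0$. The frames with $d(\tau)=d$ have distinct categories, forming a set $U$. The one of category $A$, say $\tau_A$, has $r(\tau_A)=d+\mathbf 1_A$ and so is not bare. Put $s=\sum_{A\in U}\kappa_{\tau_A}d_A$. Then

$$b(d,\tau_B)=s+\kappa_{\tau_B}\quad(B\in U),\qquad\quad \sum_{B\in U}d_B\,b(d,\tau_B)=s\Big(1+\sum_{B\in U}d_B\Big).$$

The second equation shows that $s$ is small. The first then shows that each $\kappa_{\tau_B}$ is small. ∎

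Let $\mathbb P(w\mid\tau)$ be the probability that frame $\tau$ carries the word $w$. Let $\mathbb P(\tau\mid w)$ be the share of the expected frequency of $w$ that is due to $\tau$. Nonzero values of either are at least $K^{-2}$.

**Lemma 6.2.** *In polynomial time we can find $T$, as an abstract set, and the words of each frame. We obtain $\mathbb P(w\mid\tau)$ and the Taylor coefficients of $\Phi$ stably.*

*Proof.* The generating function of the word counts is $F(x)=\Phi(\xi(x))$, where $\xi_0=1$ and $\xi_\tau(x)=\sum_w\mathbb P(w\mid\tau)x_w$. We obtain stably the vectors

$$g_w=\frac{[\partial_wF]}{\partial_wF(1)}=\sum_{\tau\in T}\mathbb P(\tau\mid w)\,g_\tau,\qquad\text{where } g_\tau=[h_\tau(\xi(x))].$$

By varying only one anchor per frame, we get an affine right inverse of $x\mapsto(\xi_\tau)_{\tau\in T}$ with coefficients at most $K^2$. Also, for $\tau\in T$, $h_\tau$ is $\xi_0$ times a function of the other variables. So Lemma 6.1 gives $\|\sum\gamma_\tau g_\tau\|_\infty\ge\alpha\|\gamma\|_1$ for a known $\alpha=K^{-O(1)}$.

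Put $\beta=\alpha K^{-2}/2$. Every anchor of $\tau$ has vector $g_\tau$. Every other word has $\mathbb P(\tau\mid w)\le1-K^{-2}$, so the convex hull of their vectors is at distance at least $2\beta$ from $g_\tau$.

Our estimates have error below $\beta/2$. Accept $w$ if its estimate is further than $\beta$ from the convex hull of those estimates that are further than $\beta$ from it. This test is a linear program. An anchor is accepted, because the other anchors of its frame are left out of the hull. Any other word is rejected, because all anchors are included.

Two anchors have the same frame exactly when their estimates are within $\beta$. This gives $T$ and the $g_\tau$. Least squares then gives $\mathbb P(\tau\mid w)$ stably, and hence its support exactly. Bayes' rule gives $\mathbb P(w\mid\tau)$. Composing $F$ with the right inverse above gives $\Phi$. ∎

In the next section we may therefore treat each frame as a single word.

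## 7 Algorithm

### 7.1 Optional categories

In this subsection all categories are optional. The *total* of a ray is the sum of the forms $n_A$ that lie on it.

**Lemma 7.1.** *In polynomial time we can find exactly the bare frames, the forms $e_A$, and the total of every ray.*

*Proof.* By (5) the inverse of the mean map is tame. So we obtain stably the Taylor coefficients at $\mu$ of each $h_\tau$, as a function of $m$. There are three cases for $\tau\in T$.

- Suppose $d_B(\tau)=j\ge1$ for some $B$, and let $b$ be the bare frame of $B$. The variable $m_b$ occurs only in $e_B$, with coefficient $-1$. So $\partial^2h_\tau/\partial m_b^2=j(j+1)/e_B(\mu)^2\ge2/K^2$ at $\mu$.
- Suppose $\tau=(A;A)$. Then $h_\tau=\bar n_A$ is linear and $\partial h_\tau/\partial m_\tau\ge1/K$.
- Otherwise $\tau$ is the bare frame of some $A$. Then $h_\tau=\bar e_A$ is linear and $\partial h_\tau/\partial m_\tau\le-1/K$.

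These gaps identify the bare frames, which we use as names for the categories. If $b$ is the bare frame of $A$, then

$$d_A(\tau)=-\frac{\partial h_b/\partial m_\tau}{\partial h_b/\partial m_b},$$

which we round. The start category is the one with $d_A(0)=1$.

Next, for $\tau\in T_0$, form $Q_\tau=h_\tau\,\bar e^{\,d(\tau)}=\bar n^{\,r(\tau)}$. This polynomial has degree at most $k$, so its Taylor coefficients give its ordinary coefficients stably. It is a multiple, by a factor in $[K^{-k},K^k]$, of a polynomial with integer coefficients between $0$ and $k!\,k^k$. Dividing by the largest coefficient and rounding to fractions of bounded denominator gives it exactly, up to scale.

To factor $Q_\tau$, note that each of its linear factors contains $m_\tau$. Set all other variables to zero and restore them one at a time. At each step, keep the forms with coefficients in $\{0,\dots,k\}$ that divide the current polynomial over $\mathbb Q$. There are at most $k^2$ of these, and each extends one kept at the previous step. So this takes polynomial time.

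Let $\nu$ be the form on a given ray whose coefficients $\nu_\tau$ are coprime integers. If the total of the ray is $j\nu$, then $\nu$ has multiplicity $j\nu_\tau$ in $Q_\tau$. This gives all the totals. ∎

**Lemma 7.2.** *Every reassignment defines a $K$-bounded anchored grammar equivalent to $G$. One reassignment can be found in polynomial time from the output of Lemma 7.1.*

*Proof.* Let $r'_A(\tau)$ be the coefficients of $n'_A$, and put $\ell'=r'-d\ge0$. Since $\sum_An'_A=\sum_An_A$, the entries of $\ell'(\tau)$ have the same sum as those of $\ell(\tau)$. So $\ell'(0)=0$, and $\ell'(\tau)$ is a unit vector for $\tau\in T$.

Thus $\ell'(\tau)$ and $r'(\tau)$ define a frame with as many sites as $\tau$, and bare frames are unchanged. Distinct frames stay distinct, since $r'(\tau)$ determines $\nu_\tau$ for every ray in use, and hence determines $r(\tau)$.

*Reachability and search.* Call a set $U$ of categories and a set $\mathcal R$ of rays *matched* if, in every reassignment, $U$ is exactly the set of categories whose forms lie on rays in $\mathcal R$. The two empty sets are matched. For a matched pair,

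$$\sum_{A\in U}\ell'_A(\tau)=\big(\text{coefficient of }m_\tau\text{ in the sum of the totals of }\mathcal R\big)-\sum_{A\in U}d_A(\tau).$$

So we can decide whether the category of $\tau$ lies in $U$, and the answer is the same in every reassignment.

Suppose it does, or that $\tau=0$. Then $r'_A(\tau)=d_A(\tau)$ for all $A\notin U$. Hence the categories outside $U$ with $d_A(\tau)>0$ are exactly those whose forms lie on rays outside $\mathcal R$ with $\nu_\tau>0$. There are at most $k$ such categories. Adding this *block* of categories and rays gives a new matched pair.

Since all categories are reachable in $G$, repeating this step exhausts $N$. Each block consists of sites of the dummy frame or of a frame whose category lies in an earlier block. So all categories are reachable under every reassignment. Moreover, the conditions of Definition 3.3 split into independent conditions on the blocks. Each block has $O(1)$ candidate solutions and at least one valid one, so exhaustive search finds a reassignment.

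*Equivalence.* Give the new frames the parameters (2), computed from $\mu$ and the forms $n'_A$ and $e_A$. By Lemma 5.2 the new grammar has mean $\mu$. The right side of (5) depends only on $\mu$, the $e_A$ and the totals. So the two grammars have the same mean map and the same $\Phi$. The expected frequencies of productions and the distribution of the size are also unchanged, so the new grammar is $K$-bounded. ∎

Lemmas 6.2, 7.1 and 7.2, with (2) evaluated at the estimate of $\mu$, prove Theorem 3.1 for $c=0$.

*Proof of Theorem 3.2.* Lemma 7.2 maps reassignments to equivalent grammars. Conversely, let $G'$ be anchored and equivalent to $G$, and take $k$ and $K$ large enough for both.

Lemma 6.2, applied to exact moments, identifies the frames of $G'$ with those of $G$, with the same word probabilities and the same $\Phi$. The mean map is locally onto, so by (4) no category of $G'$ is obligatory. Lemma 7.1 then shows that the two grammars have the same bare frames, forms $e_A$ and totals. So the forms $n'_A$ of $G'$ are a reassignment of $G$, and the parameters of $G'$ are given by (2).

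An isomorphism fixes words. It therefore fixes the bare frames, and with them the categories. So distinct reassignments give non-isomorphic grammars. ∎

### 7.2 Obligatory categories

Obligatory categories can reverse heads and dependents. For example, the grammar $S\to o\mid a(A)$, $A\to b$ is equivalent to the one with $a$ and $b$ exchanged. We will guess the bare frames of these categories and check the guess. The next lemma shows that an approximate check certifies exact equivalence. Put $q=2(k+2)(2k+1)$.

**Lemma 7.3.** *Let $G$ and $G'$ be $2K$-bounded anchored grammars whose frames are indexed by the same set $T$. Suppose the Taylor coefficients of $\Phi$ and $\Phi'$ up to order $q+1$ differ by at most $\zeta\le K^{-C'}$, where $C'$ is a sufficiently large constant. Then some grammar $G^*$ with the productions of $G'$, and with parameters within $K^{O(1)}\zeta$ of those of $G'$, has $\Phi^*=\Phi$.*

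*Proof.* Let $V$ be the subspace on which $e_A=0$ for all obligatory $A$. As coordinates on $V$ we take the $m_\tau$ other than those of the bare frames of obligatory categories. The corresponding basis consists of integer vectors $v$ with $\|v\|_1\le k+2$.

By (4) the mean map takes values in $V$, and for every integer vector $v\in V$,

$$\prod_\tau\Big(\frac{m_\tau}{\mu_\tau\xi_\tau}\Big)^{v_\tau}=R_v(m),\qquad\text{where}\quad R_v=\prod_A\bar n_A^{\,n_A(v)}\prod_{A\text{ optional}}\bar e_A^{\,-e_A(v)}. \tag{6}$$

For fixed $m$, these are $\dim V$ independent affine conditions on $\log\xi$. So the pairs $(\xi,m)$ with $m\in V$ that satisfy (6) form a manifold of dimension $|T_0|$. It contains the graph of the mean map, and therefore equals it near $(1,\mu)$. Thus $\Phi$ is determined by $V$, by $\mu$, and by the restrictions to $V$ of the $R_v$ for $v$ in a basis.

Define a tame map $s$ on $V$ near $\mu$ using mixed coordinates. Keep the non-bare $m_\tau$, and take $y_A=\bar n_A/\bar e_A$ for optional $A$ and $y_A=1$ otherwise. By (4), $s$ is a right inverse of the mean map of $G$. Let $m'$ be the mean map of $G'$, and write $\approx$ for agreement of Taylor coefficients at $\mu$, up to order $q$, to within $K^{O(1)}\zeta$. The hypothesis gives

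$$m'(s(m))\approx m\qquad\text{on }V.$$

If $A$ is obligatory in $G'$, then $e'_A\circ m'=0$. So for each basis vector $v$, the integer $e'_A(v)$ has magnitude less than one, and vanishes. Hence $V\subseteq V'$, and by symmetry $V=V'$.

It follows that $e'_A(\mu)=0$ when $A$ is obligatory in $G'$. When $A$ is optional, $e'_A(\mu)>0$ because $\mu$ is close to $\mu'$. Lemma 5.2 now gives a grammar $G^*$ with the productions of $G'$ and mean $\mu$. Its parameters are close to those of $G'$ by (2).

Fix a basis vector $v$. Substituting $\xi=s(m)$ into (6), for $G$ and for $G'$, gives $R_v\approx R^*_v$ on $V$. Clearing denominators gives $\alpha P\approx\beta Q$. Here $\alpha$ and $\beta$ lie between $K^{-O(1)}$ and $K^{O(1)}$, and $P$ and $Q$ are each products of at most $q$ of the forms $n_A,e_A,n'_A,e'_A$.

In our coordinates on $V$, the polynomials $P$ and $Q$ have integer coefficients of magnitude $O(1)$. Since their degrees are at most $q$, the coefficients of $\alpha P-\beta Q$ have magnitude $K^{O(1)}\zeta$. So every $2\times2$ minor of the coefficient vectors of $P$ and $Q$ is an integer of magnitude less than one. Hence $P$ and $Q$ are proportional, and $R_v/R^*_v$ is constant on $V$. Its value at $\mu$ is one. Therefore $\Phi^*=\Phi$. ∎

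*Proof of Theorem 3.1.* We use Algorithm A below. Its tolerance $\zeta=\epsilon K^{-O(1)}$ is chosen first, and the sampling error $\eta$ is then chosen smaller by a factor $K^{O(1)}$. By Lemma 7.3, any grammar it returns is an $\epsilon$-approximation to an anchored grammar equivalent to $G$.

It remains to show that it stops by the time $|H|=c$. Let $H$ be the set of bare frames of the obligatory categories. The substitution in step 2(a) gives the generating function of the grammar in which each of these frames passes half its probability to a new null production. That grammar is $2K$-bounded and has only optional categories.

So step 2(b) stably approximates one of its reassignments. In that reassignment, each frame in $H$ still has the same probability as the null production of its category, by (2). Step 2(c) therefore undoes the substitution. It stably approximates a $K$-bounded grammar with generating function $\Phi$.

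The Taylor coefficients of a grammar's generating function depend stably on its parameters, by implicit differentiation of (3). So the test in step 2(d) succeeds. At most $K^{O(c)}$ sets are tried, each in polynomial time. ∎

> **Algorithm A**
>
> **Input:** a sample of bags, with $K$, $\epsilon$ and $\delta$. **Output:** a grammar.
>
> 1. Estimate the moments. Find $T$, $\mathbb P(w\mid\tau)$ and the Taylor coefficients of $\Phi$ (Lemma 6.2).
> 2. For each $H\subseteq T$, in order of size, do the following. Pass to the next $H$ if a step fails or exceeds its time bound.
>    - (a) Substitute $(1+\xi_\tau)/2$ for $\xi_\tau$ in $\Phi$, for each $\tau\in H$.
>    - (b) Apply Lemmas 7.1 and 7.2 with bound $2K$, and set the parameters by (2).
>    - (c) Check that the frames in $H$ are bare. Delete the null productions of their categories, adding the probabilities to these frames.
>    - (d) Check that the result is a $2K$-bounded anchored grammar whose generating function matches the estimate of $\Phi$ to within $\zeta/2$, up to order $q+1$.
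>    - (e) Return it, giving word $w$ with frame $\tau$ the probability $p_\tau\,\mathbb P(w\mid\tau)$.

## 8 Word order

*Proof of Theorem 3.3.* Theorem 3.1 gives the productions, and their probabilities to within $\epsilon K^{-O(D+1)}$. By condition 2, either a frame has a single template, or all its words are anchors with one template each. So it suffices to find the template of every anchor.

*Bare templates.* A node of rank 2 with yield $(u_1,u_2)$ has an environment $(l_1,l_2,l_3)$, the sentence being $l_1u_1l_2u_2l_3$. The string $l_2$ contains either the word of the parent or the middle string of the parent's environment. By induction it is nonempty.

The production chosen at a node is independent of its environment. So the mean position of the tokens of a bare anchor depends only on its category and its template. It is larger by at least one for $*\,\diamond$ than for $\diamond\,*$. Since the sentence length has moments $K^{O(1)}$, we can estimate these means to within $1/10$. By condition 1, this reveals the rank of every category and the template of every bare anchor.

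For each symbol $B$, $[_B$ or $]_B$, choose a *marker*: a bare anchor of category $B$ that is pronounced at that symbol. Delete each marker token from the sample independently with probability $1/2$. The result is a sample from a $2K$-bounded TAG with the same templates, in which all categories are optional. Its parameters follow from those already found.

*Short sentences.* We find the other templates by induction on depth. Let $w_j$ be a non-bare anchor whose category has depth $j$. Choose anchors $w_0,\dots,w_{j-1}$ such that the category of $w_i$ has depth $i$ and $w_i$ has a site for $w_{i+1}$. Their templates are known.

Consider the sentences that contain each of $w_0,\dots,w_j$ once and otherwise contain only markers. In any derivation of such a sentence, only the $w_i$ have children, and $w_i$ lies at depth at least $i$. So the $w_i$ form a path from the root, in order.

All derivations of one such sentence use each production the same number of times. They therefore have a common probability, which is at least $K^{-O(j+1)}$. Dividing the sentence's estimated probability by this and rounding gives its number of derivations exactly.

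There are $O(1)$ candidate templates for $w_j$. For each, we compute the predicted numbers by listing $2^{O(j+1)}$ derivations. It remains to show that different candidates make different predictions.

*Uniqueness.* For a template $t$, let $Y_t$ be the multiset of yields obtained by leaving each site empty or filling it with a marker. The symbols $\diamond$ and $*$ cut $t$ into two or three zones, and no site has two symbols in one zone. So the longest string of markers that appears in a given zone in $Y_t$ spells out that zone. Hence $Y_t$ determines $t$.

Let $t\ne t'$. Let $\Delta$ be the nonzero part of $Y_t-Y_{t'}$ with the fewest markers. On sentences with that many markers, the two predictions differ by the result of inserting $\Delta$ into the environments of $w_j$ that contain no markers. At least one such environment exists, and each consists of $w_0,\dots,w_{j-1}$, which do not occur in $\Delta$. We show that this difference is nonzero.

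- In rank 0, the sentence determines both the environment and the yield, so nothing cancels.
- In rank 2, the same holds for any term $(u_1,u_2)$ of $\Delta$ with both components nonempty.
- Otherwise, every term has an empty component. Suppose some term has the form $(u,\lambda)$, and choose an environment with $|l_1|$ least. The sentence $l_1ul_2l_3$ cannot arise from $(\lambda,u)$, since that would require $l_1=l_1'l_2'$ with $l_2'$ nonempty. So its coefficient is nonzero.
- If all terms have the form $(\lambda,u)$, the sentence determines $u$, and again nothing cancels.

So exactly one candidate fits the data, and it is the template of $w_j$. Since $j\le D$, the stated sample and time bounds follow. ∎
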